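\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{A Quadratic Speed Limit for Stabilizing Advection-Diffusion-Reaction Systems with a Common Diffusion Constant, Attained on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elamvazhuthi, Kuiper, Kawski, and Berman showed that time-independent velocity fields and transition rates can stabilize a hybrid switching diffusion process exponentially to a target density. We ask how large the exponent can be if all speeds are at most $V$, all discrete states have the same diffusion constant $D$, and the transition rates are bounded functions of arbitrary size. For every bounded Lipschitz domain, every transition graph, and every positive Lipschitz target, the exponent is at most $(1+o(1))V^2/(4D)$ as $V\to\infty$. On an interval, we attain the order $V^2$ for every such target and every connected bidirected graph with at least two states. If there are two states, holding fractions $\theta\le 1/2$ and $1-\theta$ of a positive Lipschitz log-concave density, then the optimal exponent is asymptotic to $(\theta/(1-\theta))^2V^2/(4D)$. On the $n$-dimensional cube, we attain the order $V^2$ for every positive $C^2$ density with zero normal derivative, after dividing it suitably among $2^n$ states. Our feedback laws use transition rates that are exponentially large in $V$ near the boundary. Any decay estimate with an exponent of order $V^2$ must have an exponentially large prefactor.
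\end{abstract}

\section{Introduction}

A swarm of independent agents that move, diffuse, and switch between finitely many behaviors is described by a hybrid switching diffusion process (HSDP). Its density solves a system of advection-diffusion-reaction partial differential equations (PDEs). Elamvazhuthi, Kuiper, Kawski, and Berman \cite{EKKB} steered this system exactly to positive Lipschitz targets with bounded time-dependent controls. They also constructed time-independent feedback laws under which the distance to the target is at most $Me^{-\lambda t}$, for unspecified constants $M$ and $\lambda$ \cite[Section V]{EKKB}. This paper asks how far the second result can be improved: {\it if no agent may move faster than $V$, how large can $\lambda$ be?}

Convergence can be accelerated by making mass circulate at equilibrium. For diffusions, this was studied in \cite{HHS,FHPS}, and the optimal linear drift for a Gaussian target was found in \cite{LNP}. For Markov chains, extra discrete states can turn diffusive motion into ballistic motion \cite{DHN}. Such {\it lifts} reduce mixing and relaxation times by essentially at most a square root \cite{CLP,EL1}. Bounds of ballistic order for switching flows perturbed by noise on a torus were recently obtained in \cite{EL2}. In our setting, ballistic order means that $\lambda$ is proportional to $V$, and no estimate with a bounded prefactor $M$ can do better (Proposition \ref{overshoot}).

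The closest earlier work concerns transport without diffusion. Two states with opposite velocities then form the Goldstein--Taylor model, which is equivalent to a damped wave equation. The optimization of its jump rate on the circle was considered in \cite{DE}. On an interval, Castro and Cox \cite{CC} discovered that the damping $1/x$ extinguishes all waves in finite time, and that its truncations give arbitrarily large decay rates; see also \cite{FHS}. The singular part of our transition rates is modeled on their example. With diffusion, finite-time extinction is impossible, and these works do not say what rate survives.

Our first contribution is an upper bound. We assume throughout that all states have the same diffusion constant $D$ and that the target is positive and Lipschitz. On every bounded Lipschitz domain and every graph, we prove that $\lambda\le(1+o(1))V^2/(4D)$, uniformly over all choices of transition rates (Theorem \ref{upper}). For two states on an interval, the bound improves when the target is divided unequally between them (Theorem \ref{upper2}).

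Our main contribution is a construction that attains the order $V^2$. For the uniform target on $(0,1)$ with two states, it is
\begin{equation}\label{example}
v_1=V,\qquad v_2=-V,\qquad K_{(1,2)}(x)=K_{(2,1)}(x)=\frac Vx+\frac D{x^2},
\end{equation}
modified in two boundary layers of width $e^{-CV}$ so that the coefficients are bounded and the target is stationary. This law has exponent $(1-o(1))V^2/(4D)$, so the constant in the upper bound is optimal. On an interval, we obtain the order $V^2$ for all targets and all connected bidirected graphs with at least two states (Theorems \ref{two} and \ref{graphs}). We find the exact constant when two states share a log-concave density in a fixed proportion (Corollary \ref{sharp}). On the $n$-dimensional cube, we obtain the order $V^2$ for positive $C^2$ densities with zero normal derivative, but we choose how the density is divided among $2^n$ states (Theorem \ref{cube}). All of these constructions use very large transition rates.

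Section \ref{sec:not} fixes notation, and Section \ref{sec:prob} states the problem. Section \ref{sec:upper} proves the upper bounds, Section \ref{sec:lower} constructs the feedback laws, and Section \ref{sec:conc} lists the remaining questions.

\section{NOTATION}\label{sec:not}

The set $\Omega\subset\mathbb R^n$ is a bounded connected Lipschitz domain with outer normal $\mathbf n$. The directed graph $\mathcal G=(\mathcal V,\mathcal E)$ has $N$ vertices, called {\it states}. An edge $e$ leads from $S(e)$ to $T(e)$. The graph is {\it bidirected} if it contains the reverse of each of its edges. A single vertex counts as a strongly connected graph.

\begin{definition}
A \textbf{target} is a vector $\mathbf f=(f_k)_{k\in\mathcal V}$ of strictly positive Lipschitz functions on $\bar\Omega$ with $\sum_k\int_\Omega f_k=1$.
\end{definition}

We write $\mathbf L^2_{\mathbf f}$ for the complex space $L^2(\Omega)^N$ with inner product $\langle\mathbf g,\mathbf h\rangle_{\mathbf f}=\sum_k\int_\Omega f_kg_k\bar h_k$. The element whose components all equal $1$ is denoted by $\mathbf 1$. Eigenvalues are repeated according to algebraic multiplicity. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the speed limit or on the feedback law.

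\section{PROBLEM FORMULATION}\label{sec:prob}

A {\it feedback law} consists of velocity fields $\mathbf v_k\in L^\infty(\Omega)^n$ and non-negative transition rates $K_e\in L^\infty(\Omega)$. The densities of the HSDP satisfy
\begin{equation}\label{pde}
\begin{aligned}
&(y_k)_t=D\Delta y_k-\nabla\cdot(\mathbf v_ky_k)+\sum_{T(e)=k}K_ey_{S(e)}-\sum_{S(e)=k}K_ey_k&&\text{in }\Omega,\\
&\mathbf n\cdot(D\nabla y_k-\mathbf v_ky_k)=0&&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
From now on $D=1$. By rescaling time, an exponent $\sigma V^2$ below becomes $\sigma V^2/D$ for general $D$.

Given a target $\mathbf f$, we use the unknowns $g_k=y_k/f_k$. Define the {\it currents} $\mathbf J_k=\mathbf v_kf_k-\nabla f_k$ and the {\it edge fluxes} $P_e=K_ef_{S(e)}$. The weak form of \eqref{pde} is $\frac d{dt}\langle\mathbf g,\mathbf h\rangle_{\mathbf f}=-\omega(\mathbf g,\mathbf h)$ for all $\mathbf h\in H^1(\Omega)^N$, where
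\begin{equation}\label{form}
\omega(\mathbf g,\mathbf h)=\sum_k\int_\Omega(f_k\nabla g_k-\mathbf J_kg_k)\cdot\nabla\bar h_k+\sum_e\int_\Omega P_e\,g_{S(e)}(\bar h_{S(e)}-\bar h_{T(e)}).
\end{equation}
Let $-\mathcal L$ be the operator associated with this form. Then $\mathcal L$ has compact resolvent and generates a positive analytic semigroup $(\mathcal T(t))_{t\ge0}$ on $\mathbf L^2_{\mathbf f}$ \cite{Ouh}. The subspace $\mathbf 1^\perp$ of perturbations with zero total mass is invariant, because $\omega(\mathbf g,\mathbf 1)=0$.

\begin{definition}
A feedback law is \textbf{$V$-admissible} for $\mathbf f$ if $|\mathbf v_k|\le V$ for all $k$ and $\mathbf f$ is stationary, that is, $\omega(\mathbf 1,\cdot)=0$. Its \textbf{spectral gap}, $\gap(\mathcal L)$, is the infimum of $-\re s$ over the eigenvalues $s$ of $\mathcal L$ on $\mathbf 1^\perp$.
\end{definition}

By analyticity, $\gap(\mathcal L)$ is the supremum of the exponents $\lambda$ for which there is an $M$ such that
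\begin{equation}\label{decay}
\|\mathcal T(t)\mathbf g\|_{\mathbf f}\le Me^{-\lambda t}\|\mathbf g\|_{\mathbf f}\qquad\text{for all }\mathbf g\in\mathbf 1^\perp,\ t\ge0.
\end{equation}

\begin{problem}\label{problem}
Given $\Omega$, $\mathcal G$, and $\mathbf f$, let $\Lambda(V)$ be the supremum of $\gap(\mathcal L)$ over all $V$-admissible feedback laws. Determine the growth of $\Lambda(V)$ as $V\to\infty$.
\end{problem}

The laws in \cite{EKKB} have $\mathbf J_k=\mathbf 0$, so they make no use of a large speed limit. For one state on an interval, this choice is forced by the boundary condition, and $\Lambda(V)$ is eventually constant.

\section{Limits on the Stabilization Rate}\label{sec:upper}

\subsection{Estimates That Are Uniform in the Transition Rates}

Throughout this section the feedback law is $V$-admissible and $V\ge1$. By density, $\omega(\mathbf 1,\mathbf h)=0$ for all $\mathbf h\in W^{1,1}(\Omega)^N$. Subtracting this identity for the test function $(\bar g_kh_k)_k$ from \eqref{form} gives
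\begin{equation}\label{gen}
f_k(\mathcal L\mathbf g)_k=\nabla\cdot(f_k\nabla g_k)-\mathbf J_k\cdot\nabla g_k+\sum_{T(e)=k}P_e(g_{S(e)}-g_k),
\end{equation}
with Neumann boundary conditions. If $\Omega$ is a cube, even reflection and interior regularity show that $\mathcal D(\mathcal L)$ consists of the elements of $H^2(\Omega)^N$ with zero normal derivative.

\begin{lemma}\label{energy}
For every real Lipschitz function $w$ and every $\mathbf g\in H^1(\Omega)^N$,
\begin{align*}
\re\omega(\mathbf g,w\mathbf g)={}&\sum_k\int_\Omega wf_k|\nabla g_k|^2+\frac12\sum_e\int_\Omega wP_e|g_{S(e)}-g_{T(e)}|^2\\
&+\sum_k\int_\Omega\nabla w\cdot\Big(f_k\re(\bar g_k\nabla g_k)-\frac12\mathbf J_k|g_k|^2\Big).
\end{align*}
In particular, $\mathcal T(t)$ is a contraction.
\end{lemma}
\begin{proof}
Expand \eqref{form} and subtract $\omega(\mathbf 1,\mathbf h)=0$, where $h_k=w|g_k|^2/2$. For the last statement, take $w=1$.
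\end{proof}

We first record the ballistic restriction. It constrains the pair $(M,\lambda)$, but not $\lambda$ alone.

\begin{proposition}\label{overshoot}
If \eqref{decay} holds, then $M\ge\frac12e^{c\lambda/V}$, where $c$ depends only on $\Omega$ and $\mathbf f$.
\end{proposition}
\begin{proof}
Fix a real $\psi\in C_c^\infty(\Omega)$ such that $\mathbf h=(\psi,\dots,\psi)$ is a unit vector in $\mathbf 1^\perp$. Let $\mathbf g(t)=\mathcal T(t)\mathbf h$. Since $\|\mathbf g(t)\|_{\mathbf f}\le1$,
\[
\Big|\frac d{dt}\langle\mathbf g,\mathbf h\rangle_{\mathbf f}\Big|=\Big|\sum_k\int_\Omega f_kg_k(\Delta\psi+\mathbf v_k\cdot\nabla\psi)\Big|\le CV.
\]
Hence $\|\mathbf g(t)\|_{\mathbf f}\ge1/2$ at $t=1/(2CV)$.
\end{proof}

For an open cube $Q\subset\Omega$, let $\mathcal L_Q$ and $\mathcal T_Q(t)$ be the generator and semigroup obtained by restricting $\omega$ to $H^1_0(Q)^N$. Domain monotonicity for scalar equations \cite[Chapter 4]{Ouh} and the Lie--Trotter formula give $0\le\mathcal T_Q(t)\le\mathcal T(t)$. In turn, $\mathcal T_Q(t)$ dominates the scalar Dirichlet semigroup of any one state on any subcube, with the outgoing transitions acting as absorption. That semigroup is positive, compact, and irreducible, so it has positive spectral radius by de Pagter's theorem. The Krein--Rutman theorem therefore shows that the spectral bound of $\mathcal L_Q$ is an eigenvalue $-\mu(Q)$ with a non-negative eigenfunction. Both theorems can be found in \cite[Chapter 4]{MN}.

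\begin{lemma}\label{trace}
For $t>0$, the operators $\mathcal T(t)$ and $\mathcal T_Q(t)$ are of trace class, and $\tr\mathcal T(t)\ge\sum_Q\tr\mathcal T_Q(t)$ for any finite family of disjoint cubes. The eigenvalues $s_i$ of $\mathcal L$ satisfy
\[
\sum_ie^{\re s_i/V^2}\le CV^n.
\]
If $Q$ has side $\ell/V$, the corresponding sum for $\mathcal L_Q$ is at most a constant $C_\ell$.
\end{lemma}
\begin{proof}
Each semigroup maps $L^2$ boundedly into $H^1$ for $t>0$. The embedding of $H^1$ in $L^2$ has singular values $O(i^{-1/n})$. Hence $\mathcal T(t)=\mathcal T(t/(n+1))^{n+1}$ is of trace class, and so is $\mathcal T_Q(t)$. If $\Gamma\ge0$ is the kernel of $\mathcal T(t/2)$, then $\tr\mathcal T(t)$ is the integral of $\Gamma(z,z')\Gamma(z',z)$ over $(\Omega\times\mathcal V)^2$. The trace inequality now follows from domination.

Let $\mathcal B$ be the self-adjoint operator of the form $\sum_k\int f_k|\nabla g_k|^2$. Schur triangularization on the generalized eigenspaces of $\mathcal L$ gives orthonormal vectors $\mathbf e_i$ with $\omega(\mathbf e_i,\mathbf e_i)=-s_i$. By Lemma \ref{energy}, $-\re s_i\ge\|\mathcal B^{1/2}\mathbf e_i\|_{\mathbf f}^2$. Jensen's inequality then yields
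\[
\sum_ie^{t\re s_i}\le\sum_i\langle e^{-t\mathcal B}\mathbf e_i,\mathbf e_i\rangle_{\mathbf f}\le\tr e^{-t\mathcal B}.
\]
For $t\le1$, the last trace is at most $Ct^{-n/2}$, by min-max comparison with the Neumann Laplacian. Take $t=V^{-2}$. On $Q$, compare with the Dirichlet Laplacian and rescale.
\end{proof}

\subsection{Upper Bounds on the Spectral Gap}

Since $\mathcal L$ need not be self-adjoint, the min-max principle does not compare its gap with the numbers $\mu(Q)$. The next proposition provides a substitute. The idea of combining a positive trace with Dirichlet's approximation theorem is familiar from lower bounds for resonances; see, e.g., \cite{JN}.

\begin{proposition}\label{localglobal}
Fix $\sigma,\ell>0$ and a non-empty open set $U\subset\Omega$. Suppose that for all large $V$, all $V$-admissible laws, and all cubes $Q\subset U$ of side $\ell/V$, we have $\mu(Q)\le\sigma V^2$. Then $\limsup_{V\to\infty}\Lambda(V)/V^2\le\sigma$.
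\end{proposition}
\begin{proof}
Let $r=e^{-\sigma}$, and let $z_i$ be the eigenvalues of $\mathcal T_Q(V^{-2})$. One of them is real and at least $r$. Since $\sum_i|z_i|\le C_\ell$, at most $d=\lceil2C_\ell/r\rceil$ of them have modulus at least $r/2$.

Fix an integer $m_0\ge2$. By Dirichlet's simultaneous approximation theorem, there is an $m\in\{m_0,2m_0,\dots,4^dm_0\}$ such that $\re z_i^m\ge0$ whenever $|z_i|\ge r/2$. If $m_0$ is large in terms of $\ell$ and $\sigma$, Lidskii's trace theorem gives
\[
\tr\mathcal T_Q(m/V^2)\ge r^m-C_\ell(r/2)^{m-1}\ge r^m/2.
\]
For large $V$, the set $U$ contains at least $cV^n$ disjoint cubes of side $\ell/V$. At least a fraction $4^{-d}$ of them share the same $m$. For this $m$, Lemma \ref{trace} implies
\[
cV^nr^m\le\tr\mathcal T(m/V^2)\le1+CV^ne^{-(m-1)\gap(\mathcal L)/V^2},
\]
with $c$ and $C$ independent of $m_0$. Since $m\le4^dm_0$, the left side exceeds $2$ for all large $V$. Then $(m-1)\gap(\mathcal L)/V^2\le m\sigma+C$. It follows that $\limsup\Lambda(V)/V^2\le\sigma+(\sigma+C)/(m_0-1)$. Let $m_0\to\infty$.
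\end{proof}

\begin{lemma}\label{scalar}
Let $Q$ be a cube of side $l$, let $|\mathbf u|\le V_1$, and let $0\le K\in L^\infty(Q)$. If $0\le Y\in H_0^1(Q)$ is a nonzero weak solution of $\Delta Y-\nabla\cdot(\mathbf uY)-KY=-\mu Y$, then
\[
\mu\le\Big(\frac{\pi\sqrt n}l+\frac{V_1}2\Big)^2+\Big(\frac2l\Big)^n\int_QK.
\]
\end{lemma}
\begin{proof}
By Harnack's inequality, $Y$ is locally bounded away from zero. Test the equation with $\psi^2/Y$, where $\psi\in C_c^\infty(Q)$ is real. With $\mathbf z=\psi\nabla Y/Y$, we get
\[
\int_Q(\mu-K)\psi^2=\int_Q(\mathbf z-\mathbf u\psi)\cdot(2\nabla\psi-\mathbf z)\le\int_Q|\nabla\psi-\mathbf u\psi/2|^2.
\]
Let $\psi$ converge in $H^1_0(Q)$ to the normalized first eigenfunction of the Dirichlet Laplacian.
\end{proof}

\begin{theorem}\label{upper}
For every bounded connected Lipschitz domain, every graph, and every target,
\[
\limsup_{V\to\infty}\frac{\Lambda(V)}{V^2}\le\frac14.
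\]
\end{theorem}
\begin{proof}
Let $Q$ have side $\ell/V$, and let $\mathbf g\ge0$ be an eigenfunction of $\mathcal L_Q$ for $-\mu(Q)$. The reaction terms cancel when the equations are added. Hence $Y=\sum_kf_kg_k$ satisfies the equation in Lemma \ref{scalar}, with $K=0$ and with $\mathbf u$ a pointwise convex combination of the $\mathbf v_k$. Thus $\mu(Q)\le(1/2+\pi\sqrt n/\ell)^2V^2$. Apply Proposition \ref{localglobal} and let $\ell\to\infty$.
\end{proof}

Since $\Lambda$ is nondecreasing, the gap is bounded for each fixed $V$, however fast the agents switch.

With two states on an interval, the two currents cancel, so the more populated state cannot move at full speed. This lowers the constant.

\begin{theorem}\label{upper2}
Let $\Omega=(0,1)$ and $N=2$. Define $\kappa=\min_{[0,1]}\min\{f_1/f_2,f_2/f_1\}$. Then $\limsup_{V\to\infty}\Lambda(V)/V^2\le\kappa^2/4$.
\end{theorem}
\begin{proof}
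Fix $\epsilon>0$ and put $\sigma=(\kappa+3\epsilon)^2/4$. After relabeling the states, there is an open interval $U$ on which $f_1/f_2\le\kappa+\epsilon$. Write $p=P_{(2,1)}$ and $q=P_{(1,2)}$, with the value zero for a missing edge. Stationarity gives $J_1=-J_2=:J$ and $J'=p-q$. Since $|J|\le Vf_1+C$, we have $|v_2|\le(\kappa+2\epsilon)V$ on $U$ for large $V$.

Let $Q\subset U$ have length $\ell/V$. Translate and rescale space by $V$ and time by $V^2$. Then $Q=(-\ell/2,\ell/2)$, $|v_2|\le\kappa+2\epsilon$, and $|J|\le C_0$, where $C_0$ depends only on $\mathbf f$. By Proposition \ref{localglobal}, it suffices to choose $\ell$ so that $\mu:=\mu(Q)\le\sigma$ in these units. We first choose a length $\ell_0\ge1$ in Case 1, and then choose $\ell>\ell_0$ in Case 2.

{\bf Case 1.} Some interval $I\subset Q$ of length $\ell_0$ has $\int_Ip\le1+2C_0$. The semigroup $\mathcal T_Q$ dominates the scalar semigroup of state $2$ on $I$ with absorption $p/f_2$. Applying Lemma \ref{scalar} to the principal eigenfunction of the latter gives
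\[
\mu\le\Big(\frac\pi{\ell_0}+\frac{\kappa+2\epsilon}2\Big)^2+\frac C{\ell_0}.
\]
We fix $\ell_0$ so large that this is at most $\sigma$.

{\bf Case 2.} Every such $I$ has $\int_Ip>1+2C_0$, and therefore $\int_Iq>1$. Suppose that $\mu>\sigma$. Neither $p$ nor $q$ vanishes identically, so the strong maximum principle shows that both components of the principal eigenfunction are positive in $Q$. Define
\[
z_k=g_k'/g_k,\qquad \delta=\log(g_2/g_1),\qquad Z=-(f_1z_1+f_2z_2+J\delta).
\]
Divide the $k$th eigenvalue equation, in the form \eqref{gen}, by $g_k$, and add the two equations. Using $J'=p-q$, we obtain
\begin{equation}\label{riccati}
Z'=\mu(f_1+f_2)+f_1z_1^2+f_2z_2^2+p(e^\delta-1-\delta)+q(e^{-\delta}-1+\delta).
\end{equation}
All terms on the right are non-negative. After reflecting $Q$ if necessary, $Z(0)\ge0$. Thus $Z(x)\ge c\sigma x$ for $x\ge0$.

Let $\ell_0\le x<\ell/2$ and $I=(x-\ell_0,x)$. The integral over $I$ of each term in \eqref{riccati} is at most $Z(x)$. Since $\delta'=z_2-z_1$, the oscillation of $\delta$ on $I$ is at most $C\sqrt{\ell_0Z(x)}$. Since $e^t-1-t\ge t^2/2$ for $t\ge0$, the last two terms give $\inf_I\delta\le\sqrt{2Z(x)}$ and $\sup_I\delta\ge-\sqrt{2Z(x)}$. Hence $|\delta(x)|\le C\sqrt{\ell_0Z(x)}$. The definition of $Z$ now gives
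\[
Z\le C\sqrt{Z'}+C\sqrt{\ell_0Z}\qquad\text{a.e. on }(\ell_0,\ell/2).
\]
Because $Z(x)\ge c\sigma x$, there are $x_1$ and $c_1>0$, independent of $\ell$, such that $Z\ge1$ and $Z'\ge c_1Z^2$ on $(x_1,\ell/2)$. This forces $\ell/2\le x_1+1/c_1$. Any larger choice of $\ell$ gives a contradiction.
\end{proof}

\section{Stabilizing Target Densities at a Quadratic Rate}\label{sec:lower}

\subsection{A Feedback Law with a Triangular Structure}

Our construction adds one spatial coordinate and doubles the number of states. Let $\Omega=\Omega_0\times(0,1)$, where $\Omega_0=(0,1)^{n-1}$. We write $x$ for the last coordinate and a prime for $\partial/\partial x$. On $\Omega_0$, suppose that we are given a {\it base system}: a graph, a target $\mathbf p$, and a feedback law for which $\mathbf p$ is stationary. Let $A$ be its generator \eqref{gen} on $H=\mathbf L^2_{\mathbf p}$, and let $\|\cdot\|$ be the norm of $H$. By Lemma \ref{energy}, $A$ is dissipative. A function on $\Omega_0$ is regarded as an element of $H$ with equal components.

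When $n=1$, we take one base state, $H=\mathbb C$, and $A=0$. Only Theorem \ref{cube} requires a nontrivial base.

Fix functions $\phi_+$, $\phi_-$, and $j$ with the following properties.
\begin{itemize}
\item[(A1)] The functions $\phi_\pm$ are positive and Lipschitz on $\bar\Omega$. If $n\ge2$, they belong to $C^2(\bar\Omega)$ and have zero normal derivative on $\partial\Omega_0\times[0,1]$.
\item[(A2)] The function $G=\int_0^x(\phi_++\phi_-)$ equals $1$ at $x=1$, and $a=G/\phi_+$ depends only on $x$.
\item[(A3)] The function $j=j(x)$ is positive and Lipschitz on $[0,1]$, $j\le\phi_\pm$, and $jG'/G-j'\ge c>0$ a.e.
\end{itemize}
Note that $cx\le a\le Cx$ and $G'/G=1/x+O(1)$. Consequently, (A3) improves to $jG'/G-j'\ge c/x$. Set
\[
\nu=\min_{\bar\Omega}\min\{j/\phi_+,j/\phi_-\},\qquad E=\|AG\|_\infty+\|A\phi_+\|_\infty.
\]
Constants in this subsection do not depend on the base system.

Let $W$ be large, let $0<\eta\le e^{-W}$, and let $B=(0,\eta)\cup(1-\eta,1)$. Define
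\begin{gather}
J=Wj\min\Big\{1,\frac x\eta,\frac{1-x}\eta\Big\},\qquad v_+=\frac{\phi_+'+J}{\phi_+},\qquad v_-=\frac{\phi_-'-J+AG}{\phi_-},\qquad b=v_++\frac{2a'}a,\label{vel}\\
r_-=\begin{cases}\eta^{-2},&x<\eta,\\(b-v_-)/a,&\eta\le x\le1-\eta,\\W^2,&x>1-\eta,\end{cases}
\qquad\quad r_+=\frac{r_-\phi_--J'+A\phi_+}{\phi_+}.\label{rates}
\end{gather}
The {\it extended system} has the states $(k,\pm)$, where $k$ is a base state, and the target $f_{(k,\pm)}=p_k\phi_\pm$. The first $n-1$ coordinates and the index $k$ evolve by the base law. The velocity in the last coordinate is $v_\pm$, and the rate from $(k,\pm)$ to $(k,\mp)$ is $r_\pm$. For $n=1$ and $\phi_\pm=j=1/2$, this is the law \eqref{example} outside $B$.

In the unknowns $u_\pm=y_{(k,\pm)}/p_k=\phi_\pm g_{(k,\pm)}$, system \eqref{pde} reads
\begin{equation}\label{ext}
(u_\pm)_t=Au_\pm+q_\pm'\mp(r_+u_+-r_-u_-),\qquad q_\pm=u_\pm'-v_\pm u_\pm,\qquad q_\pm(0)=q_\pm(1)=0.
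\end{equation}

\begin{lemma}\label{admissible}
If $W$ is large enough and $E/W$ is small enough, then $r_\pm$ are bounded and non-negative, $|v_\pm|\le W+C(1+E)$, and $\mathbf f$ is stationary.
\end{lemma}
\begin{proof}
The speed bound follows from $j\le\phi_\pm$. For $u_\pm=\phi_\pm$, we have $q_+=-J$ and $q_-=J-AG$. Both vanish at $x=0$ and $x=1$, and the definition of $r_+$ makes both right-hand sides in \eqref{ext} zero. Thus $\mathbf f$ is stationary.

The rates are clearly bounded. Since $a=G/\phi_+$,
\begin{equation}\label{bexp}
b=J/\phi_++2/x+O(1).
\end{equation}
Outside $B$, it follows that $r_-\phi_-\ge WjG'/G-C(1+E)/x$. Hence both $r_-\phi_-$ and $r_+\phi_+$ are at least $(cW-C(1+E))/x>0$ there. On $(0,\eta)$ we have $J'\le CW/\eta$, and on $(1-\eta,1)$ we have $J'\le CW$. So \eqref{rates} gives $r_+\ge0$ on $B$ as well.
\end{proof}

Let $\mathcal L$ be the generator of the extended system, and suppose that $(s-\mathcal L)\mathbf g=\mathbf h$. By (A1) and the description of $\mathcal D(\mathcal L)$ after \eqref{gen}, the functions $u_\pm$ and $q_\pm$ lie in $H^1(0,1;H)$, and $u_\pm\in L^2(0,1;\mathcal D(A))$. They satisfy \eqref{ext} with $(u_\pm)_t$ replaced by $su_\pm-\xi_\pm$, where $\xi_\pm=\phi_\pm h_{(k,\pm)}$. We introduce the new unknowns
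\begin{equation}\label{change}
m(x)=\int_0^x(u_++u_-),\qquad\zeta=m-au_+.
\end{equation}
This substitution is a non-self-adjoint version of the double commutation, or binary Darboux, transformation, which removes an eigenvalue from a Sturm--Liouville operator \cite{GT}. The rates \eqref{rates} are chosen so that $\zeta$ satisfies a closed equation outside $B$.

\begin{lemma}\label{triangular}
With $\Xi=\int_0^x(\xi_++\xi_-)$, we have
\begin{align}
sm&=Am+m''-v_-m'-\frac{v_+-v_-}a\,(m-\zeta)+\Xi,\label{meq}\\
s\zeta&=A\zeta+\zeta''-b\zeta'+R+\Xi-a\xi_+,\label{zeq}
\end{align}
where $R=(b-v_--ar_-)(u_--\phi_-u_+/\phi_+)$ vanishes outside $B$. Moreover, $\zeta'=u_--\phi_-u_+/\phi_+$ at $x=1$.
\end{lemma}
\begin{proof}
Adding the two equations and integrating gives $(s-A)m=q_++q_-+\Xi$, which is \eqref{meq}. Multiplication by $a$ commutes with $A$, by (A2). Therefore
\[
(s-A)\zeta-\Xi+a\xi_+=q_++q_--aq_+'+ar_+u_+-ar_-u_-.
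\]
The function $\gamma=a'+av_+=(G'+aJ)/\phi_+$ is Lipschitz in $x$, and
\begin{align*}
\zeta'&=u_-+(1-\gamma)u_+-aq_+,\\
\zeta''&=q_++q_--aq_+'-(\gamma+a')q_++v_-u_-+(v_+-\gamma v_+-\gamma')u_+.
\end{align*}
The first formula gives the value of $\zeta'(1)$, since $J(1)=0$ and $q_+(1)=0$. Because $\gamma+a'=ab$, all terms containing $q_\pm$ or $q_+'$ cancel in the combination
\[
(s-A)\zeta-\zeta''+b\zeta'-\Xi+a\xi_+=(b-v_--ar_-)u_-+d\,u_+.
\]
Here $d$ is a function determined by the coefficients alone. Apply this identity to the stationary solution $u_\pm=\phi_\pm$, for which $s$, $\xi_\pm$, and $\zeta$ vanish. It gives $d=-(b-v_--ar_-)\phi_-/\phi_+$, which proves \eqref{zeq}.
\end{proof}

Thus $\zeta$ is transported to the right, and $m$ is transported to the left and driven by $\zeta$. We estimate them with opposite exponential weights. The main point is that the coupling back to $\zeta$ at $x=1$ is too weak to sustain a slow mode.

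\begin{proposition}\label{resolvent}
Fix $0<\nu_0<\nu$. There are constants $\epsilon_0,W_0,C_0,C>0$ with the following property. Suppose that $W\ge W_0$, $E\le\epsilon_0W$, $\eta=e^{-C_0W}$, and $\re s\ge-\nu_0^2W^2/4$. Then every $\mathbf g\in\mathcal D(\mathcal L)$ with $m(1)=0$ satisfies
\[
\|\mathbf g\|_{\mathbf f}\le e^{CW}\|(s-\mathcal L)\mathbf g\|_{\mathbf f}.
\]
\end{proposition}
\begin{proof}
Put $\alpha=\nu W/2$, $w=e^{-2\alpha(1-x)}$, and $\delta=(\nu^2-\nu_0^2)/4$, so that $\re s+\alpha^2\ge\delta W^2$. Write $\|u\|^2=\|u_+\|^2+\|u_-\|^2$. All integrals below are over $x\in(0,1)$. Normalize $\mathbf g\ne\mathbf 0$ by
\begin{equation}\label{normal}
\int w\|u\|^2=1.
\end{equation}
Then $\|\mathbf g\|_{\mathbf f}\le Ce^\alpha$. It therefore suffices to derive a contradiction from the assumption $\|(s-\mathcal L)\mathbf g\|_{\mathbf f}\le\eta$.

{\bf Step 1: A priori bounds.} Apply Lemma \ref{energy} with the weight $w$. Only the last components of the currents enter its final term, and they are bounded by $CWf_{(k,\pm)}$. Using $-\re s\le\alpha^2$, $w'=2\alpha w$, and Young's inequality, we obtain $\int w\|u'\|^2\le CW^2$. Together with \eqref{normal}, this gives
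\begin{equation}\label{sup}
\sup_xw\|u\|^2\le1+\int\big|(w\|u\|^2)'\big|\le CW.
\end{equation}
In particular, $\|\zeta'(1)\|^2\le CW$ by Lemma \ref{triangular}. We also have the crude bounds
\begin{equation}\label{crude}
\|u(x)\|\le e^{CW},\qquad\|m(x)\|+\|\zeta(x)\|\le xe^{CW},\qquad\int\|\zeta'\|^2\le e^{CW},
\end{equation}
with $C$ independent of $\eta$. Call a term {\it negligible} if it is bounded by $\sqrt\eta\,e^{CW}$ with such a $C$. We choose $C_0\ge1$ so large that the sum of all negligible terms below is at most $W^{-2}$.

{\bf Step 2: The estimate for $\zeta$.} Let $\hat b=Wj/\phi_++2/x$. Then
\[
\hat b\ge2\alpha,\qquad\hat b'\le CW-2/x^2,\qquad|b-\hat b|\le C+CW1_B,
\]
where the last bound follows from \eqref{bexp}. Put $\tilde\zeta=w^{-1/2}\zeta$. Pair \eqref{zeq} with $\zeta/w$, integrate, and take real parts. The term containing $A$ is non-positive. Since $\|\zeta(x)\|=O(x)$, integration by parts produces no boundary terms at $0$, and
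\begin{align*}
\re\int\langle\zeta'',\zeta/w\rangle_H&=\re\langle\zeta'(1),\zeta(1)\rangle_H-\int\|\tilde\zeta'\|^2+\alpha^2\int\|\tilde\zeta\|^2,\\
-\re\int\langle\hat b\zeta',\zeta/w\rangle_H&\le-\alpha\|\zeta(1)\|^2-(2\alpha^2-CW)\int\|\tilde\zeta\|^2-\int\|\tilde\zeta/x\|^2.
\end{align*}
The coefficient $b-v_--ar_-$ in $R$ is bounded by $C/x$ on $(0,\eta)$ and by $CW^2$ on $(1-\eta,1)$. By \eqref{crude}, the contribution of $R$ is negligible. So are the contributions of $\Xi-a\xi_+$ and of $1_B(b-\hat b)\zeta'$. Outside $B$, the term $(b-\hat b)\zeta'$ contributes at most
\[
C\int(\|\tilde\zeta'\|+\alpha\|\tilde\zeta\|)\|\tilde\zeta\|\le\int\|\tilde\zeta'\|^2+CW\int\|\tilde\zeta\|^2.
\]
For large $W$, we conclude that
\[
\frac\delta2W^2\int\|\tilde\zeta\|^2+\int\|\tilde\zeta/x\|^2\le\frac{\|\zeta'(1)\|^2}{4\alpha}+W^{-2}\le C.
\]
Since $w\le1$ everywhere and $w^2\le e^{-2\alpha}$ on $(0,1/2)$, it follows that
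\begin{equation}\label{zsmall}
\int w\|\zeta/x\|^2=\int w^2\|\tilde\zeta/x\|^2\le4\int\|\tilde\zeta\|^2+Ce^{-2\alpha}\le CW^{-2}.
\end{equation}

{\bf Step 3: The estimate for $m$.} Let $\beta=Wj/\phi_-$. Then
\[
\beta\ge2\alpha,\qquad|\beta'|\le CW,\qquad|v_-+\beta|\le C(1+E)+CW1_B.
\]
Put $\tilde m=w^{1/2}m$, and pair \eqref{meq} with $wm$. Since $m(0)=m(1)=0$,
\[
\re\int\langle m''+\beta m',wm\rangle_H\le-\int\|\tilde m'\|^2-(\alpha^2-CW)\int\|\tilde m\|^2.
\]
The term containing $A$ is again non-positive. The contributions of $\Xi$, $1_B(v_-+\beta)m'$, and $1_B(v_+-v_-)u_+$ are negligible. Outside $B$, we have $0\le v_+-v_-\le CW$ if $\epsilon_0$ is small and $W$ is large. So the term $-(v_+-v_-)m/a$ has a favorable sign there and can be dropped. This leaves
\begin{align*}
\int\|\tilde m'\|^2+(\delta W^2-CW)\int\|\tilde m\|^2\le{}&C(1+E)\int(\|\tilde m'\|+\alpha\|\tilde m\|)\|\tilde m\|\\
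&+CW\int w^{1/2}\|\zeta/x\|\,\|\tilde m\|+W^{-2}.
\end{align*}
For small $\epsilon_0$ and large $W$, Young's inequality and \eqref{zsmall} give
\begin{equation}\label{msmall}
\int\|\tilde m'\|^2+W^2\int\|\tilde m\|^2\le CW^{-2}.
\end{equation}

{\bf Step 4: Conclusion.} By \eqref{msmall} and Hardy's inequality, $\int w(\|m'\|^2+\|m/x\|^2)\le CW^{-2}$. From \eqref{change}, $u_+=(m-\zeta)/a$ and $u_-=m'-u_+$. Using \eqref{zsmall} once more, we get $\int w\|u\|^2\le CW^{-2}$. This contradicts \eqref{normal} for large $W$.
\end{proof}

\subsection{Optimal Rates on an Interval}

For a two-state target on $(0,1)$, let $F=\int_0^x(f_1+f_2)$, $\underline f=\min\{f_1,f_2\}$, and $\overline f=\max\{f_1,f_2\}$. Define
\[
\kappa_*(f_1,f_2)=\inf_{0<z\le x\le1}\frac{\underline f(z)\,F(x)}{\overline f(x)\,F(z)}.
\]
Then $0<\min\underline f/\max\overline f\le\kappa_*\le\kappa$, where $\kappa$ is the constant in Theorem \ref{upper2}.

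\begin{theorem}\label{two}
Let $\Omega=(0,1)$, let $\mathcal G$ have two states joined by both edges, and let $\mathbf f$ be any target. For each $0<\kappa_0<\kappa_*$, there is a constant $C$ such that, for all large $V$, some $V$-admissible law satisfies
\begin{equation}\label{fast}
\|\mathcal T(t)\mathbf g\|_{\mathbf f}\le\exp\Big(CV-\frac{\kappa_0^2V^2}4\,t\Big)\|\mathbf g\|_{\mathbf f}\qquad\text{for all }\mathbf g\in\mathbf 1^\perp,\ t\ge0.
\end{equation}
Consequently,
\[
\frac{\kappa_*^2}4\le\liminf_{V\to\infty}\frac{\Lambda(V)}{V^2}\le\limsup_{V\to\infty}\frac{\Lambda(V)}{V^2}\le\frac{\kappa^2}4.
\]
\end{theorem}
\begin{proof}
Use the trivial base and $(\phi_+,\phi_-)=(f_1,f_2)$. Then $G=F$, $E=0$, and (A1) and (A2) hold. Let
\[
j_0(x)=F(x)\min_{0<z\le x}\frac{\underline f(z)}{F(z)}.
\]
The function $\underline f/F$ is decreasing near $0$, so $j_0=\underline f$ there. Hence $j_0$ is positive and Lipschitz on $[0,1]$. Moreover, $\kappa_*\overline f\le j_0\le\underline f$, and $j_0/F$ is nonincreasing. For $\epsilon>0$, the function $j=e^{-\epsilon x}j_0$ therefore satisfies $jF'/F-j'\ge\epsilon j$. Thus (A3) holds, with $\nu\ge e^{-\epsilon}\kappa_*$.

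Choose $\epsilon$ and $\nu_0$ so that $\kappa_0<\nu_0<\nu$. By Lemma \ref{admissible}, the law \eqref{vel}--\eqref{rates} with $W=V-C$ is $V$-admissible. The condition $m(1)=0$ means that $\mathbf g\in\mathbf 1^\perp$. Let $\lambda=\kappa_0^2V^2/4$. For large $V$, Proposition \ref{resolvent} and the Fredholm alternative bound the resolvent on $\mathbf 1^\perp$ by $e^{CV}$ throughout the half-plane $\re s\ge-\lambda$.

We now use the quantitative Gearhart--Pr\"uss theorem \cite{HS}: if the generator of a contraction semigroup on a Hilbert space has resolvent bounded by $R_0$ on $\re s\ge-\lambda$, where $\lambda>0$, then the semigroup has norm at most $(2+2\lambda R_0)e^{-\lambda t}$. This proves \eqref{fast}. The upper bound is Theorem \ref{upper2}.
\end{proof}

The decay in \eqref{fast} sets in after a time of order $1/V$. By Proposition \ref{overshoot}, the term $CV$ cannot be replaced by $o(V)$.

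\begin{corollary}\label{sharp}
In Theorem \ref{two}, let $\mathbf f=(\theta\rho,(1-\theta)\rho)$, where $0<\theta\le1/2$ and $\rho$ is a positive Lipschitz log-concave probability density on $[0,1]$. Then
\[
\lim_{V\to\infty}\frac{\Lambda(V)}{V^2}=\frac14\Big(\frac\theta{1-\theta}\Big)^2.
\]
In particular, the constant in Theorem \ref{upper} cannot be lowered.
\end{corollary}
\begin{proof}
By log-concavity, $F(x)/\rho(x)=\int_0^x\rho(x-t)/\rho(x)\,dt$ is nondecreasing. Hence $\kappa_*=\kappa=\theta/(1-\theta)$.
\end{proof}

Larger graphs can be reduced to two states by fast switching.

\begin{theorem}\label{graphs}
Let $\Omega=(0,1)$, and let $\mathcal G$ be strongly connected. Suppose that $\mathcal V$ has a partition into non-empty sets $\mathcal V_+$ and $\mathcal V_-$, each of which induces a strongly connected subgraph. For any target $\mathbf f$, put $\phi_\pm=\sum_{k\in\mathcal V_\pm}f_k$. Then
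\[
\liminf_{V\to\infty}\frac{\Lambda(V)}{V^2}\ge\frac14\kappa_*(\phi_+,\phi_-)^2.
\]
In particular, $\Lambda(V)$ has exact order $V^2$ for every target on $(0,1)$ and every connected bidirected graph with $N\ge2$.
\end{theorem}
\begin{proof}
Take the two-state law for $(\phi_+,\phi_-)$ from the proof of Theorem \ref{two}, with parameter $W$, current $J$, and rates $r_\pm$. For $k\in\mathcal V_\pm$, define $J_k=\pm Jf_k/\phi_\pm$ and $v_k=(f_k'+J_k)/f_k$. Then $|v_k|\le W+C$, and $J_k$ is Lipschitz and vanishes at both endpoints. The target is stationary if the net edge flux into each state $k$ equals $J_k'$.

Assign the flux $r_+\phi_+$ to one edge from $\mathcal V_+$ to $\mathcal V_-$, and $r_-\phi_-$ to one edge from $\mathcal V_-$ to $\mathcal V_+$. Assign zero to all other edges between the two parts. Since $r_-\phi_--r_+\phi_+=J'$, the remaining imbalances sum to zero on each part. We remove them by bounded non-negative fluxes along fixed paths to and from one vertex of that part. Finally, every edge inside a part lies on a cycle inside that part. For each such edge, add the constant flux $i\in\mathbb N$ around one such cycle. This gives $(W+C)$-admissible laws with generators $\mathcal L_i$.

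We claim that $\liminf_i\gap(\mathcal L_i)$ is at least the gap of the two-state law. Suppose that, along a subsequence, $\mathcal L_i$ has a unit eigenvector $\mathbf g^i\in\mathbf 1^\perp$ with eigenvalue $s_i$ and $\re s_i\ge-\lambda$. By Lemma \ref{energy}, the $\mathbf g^i$ are bounded in $H^1$, and the differences of their components within each part tend to zero in $L^2$. A further subsequence converges, weakly in $H^1$ and strongly in $L^2$, to a unit vector $\mathbf g\in\mathbf 1^\perp$ with $g_k=g_\pm$ for $k\in\mathcal V_\pm$.

Test the eigenvalue equations with any $\mathbf h\in H^1(0,1)^N$ whose components agree within each part. The internal edges drop out of \eqref{form}, so $-s_i\langle\mathbf g^i,\mathbf h\rangle_{\mathbf f}$ converges to the two-state form evaluated at $(g_\pm)$ and $(h_\pm)$. Taking $\mathbf h=\mathbf g$ shows that $s_i$ converges. Its limit is then an eigenvalue of the two-state generator on $\mathbf 1^\perp$, with real part at least $-\lambda$. This proves the claim, and the lower bound follows with $W=V-C$.

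For a connected bidirected graph, deleting one edge of a spanning tree gives the required partition. Theorem \ref{upper} supplies the upper bound.
\end{proof}

\subsection{Quadratic Rates in Higher Dimensions}

In the last result, the spatial density of the swarm is prescribed, while its division among the states is part of the design.

\begin{theorem}\label{cube}
Let $\Omega=(0,1)^n$, and let $\mathcal G$ be the bidirected hypercube graph on $\{+,-\}^n$. Let $\rho\in C^2(\bar\Omega)$ be a strictly positive probability density with zero normal derivative on each face. Then there is a target $\mathbf f$, independent of $V$, such that $\sum_kf_k=\rho$ and
\[
0<\liminf_{V\to\infty}\frac{\Lambda(V)}{V^2}\le\limsup_{V\to\infty}\frac{\Lambda(V)}{V^2}\le\frac14.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{upper}. We prove the lower bound by induction on $n$. For $n=1$, apply Theorem \ref{two} to $(\rho/2,\rho/2)$.

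Let $n\ge2$. The marginal $\rho_0=\int_0^1\rho\,dx$ satisfies the hypotheses on $\Omega_0$. Hence there is a target $\mathbf p$ with $\sum_kp_k=\rho_0$ that has $V_0$-admissible laws with gap at least $cV_0^2$ for all large $V_0$. We use these as base systems. Define
\[
G=\frac1{\rho_0}\int_0^x\rho,\qquad\phi_+=\frac{\theta G}x,\qquad\phi_-=G'-\phi_+,
\]
where $\theta>0$ is so small that $\phi_->0$ on $\bar\Omega$. The formula $G/x=\int_0^1G'(\cdot,tx)\,dt$ shows that (A1) holds. Condition (A2) holds with $a=x/\theta$, and (A3) holds with a small constant $j$. The extended target has components that sum to $\rho$, and its graph is the $n$-dimensional hypercube.

The transition terms in \eqref{gen} vanish on functions with equal components. Therefore $E\le C(1+V_0)$, regardless of the base rates. Take $V_0=\epsilon_1W$, with $\epsilon_1$ small enough that Lemma \ref{admissible} and Proposition \ref{resolvent} apply with $\nu_0=\nu/2$ for all large $W$. The extended law is $CW$-admissible.

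Let $\mathbf g\in\mathbf 1^\perp$ be an eigenvector with eigenvalue $s$. Adding the two eigenvalue equations from \eqref{ext} and integrating over $x$ gives $Am(1)=sm(1)$. Also, $m(1)$ is orthogonal to $\mathbf 1$ in $H$. If $m(1)\ne0$, then $-\re s\ge cV_0^2$ by the choice of the base law. If $m(1)=0$, then $-\re s>\nu^2W^2/16$ by Proposition \ref{resolvent}. In both cases $-\re s\ge cW^2$.
\end{proof}

\section{CONCLUSION}\label{sec:conc}

For positive Lipschitz targets and a common diffusion constant, the stabilization exponent in \cite{EKKB} cannot exceed $(1+o(1))V^2/(4D)$ under a speed limit $V$. Two states on an interval already attain this value when they share a log-concave density equally. The order $V^2$ persists for all targets on an interval when the graph is connected and bidirected with at least two states, and for the targets on cubes constructed in Theorem \ref{cube}.

Several cases of Problem \ref{problem} remain open. Our constructions do not cover directed cycles of length at least three, or arbitrary domains and targets when $n\ge2$. The exact two-state constant is not determined in general when $\kappa_*<\kappa$. We have also not treated unequal diffusion constants, and we do not know whether transition rates that are polynomial in $V$ suffice.

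\end{document}
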